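# Dueling Bandits: How Often Must the Left Arm Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study dueling bandits with $K$ arms and $T$ rounds in which the left arm of the duel may be replaced at most $S$ times, while the right arm is free. The question comes from the DoublerBAI algorithm of Du, Wang and Huang, which makes $O(\ln\ln T)$ replacements at preset times. Let $\beta=1/(2-2^{-S})$. For the linear link, we show that the minimax regret is $\sqrt{KT}+(T\sqrt K)^{\beta}$, up to polylogarithmic factors, when $K\ge2^{S+1}$. This can be polynomially smaller than the batched-bandit rate $K^{1-\beta}T^{\beta}$, which we show is optimal both for preset times and for the standard relaxation of the linear link. With only a Condorcet winner, we obtain regret $O(\sqrt{KT}+T\ln K/S)$ and prove it optimal up to absolute constants when $S+1\le K^{1/3}/8$. For $T\le K^3$, near-optimal regret then takes $\widetilde\Theta(\sqrt{T/K})$ replacements, whereas two suffice under the linear link. Finally, a third arm in each comparison brings the Condorcet rate down to $K^{1-\beta}T^{\beta}$.

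## 1 Introduction

In the dueling bandit problem [17], an agent picks two arms in each round, sees which one wins a noisy comparison, and pays for the suboptimality of both. Many algorithms give the two arms different roles. The *left* arm is an incumbent, and the *right* arm is a challenger. DoublerBAI, due to Du, Wang and Huang [8], is an extreme case: it holds the left arm fixed through epochs of doubly exponential length. Its guarantee is stated for the linear link and for a relaxation of it called Property 1.

We ask what regret is possible with a given number of changes of the left arm. In ranker evaluation, for example, the left arm may be the production system, which is costly to replace, while challengers are cheap to swap. In a clinical study, it may be the control treatment.

This restriction differs from batching. The agent reacts to every observation and can try every arm. However, it pays for its left arm in every round, and it only ever observes $S+1$ columns of the preference matrix.

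The table lists the minimax rates that we prove, with $\beta=1/(2-2^{-S})$. The third row is tight up to absolute constants, and the others up to polylogarithmic factors in $T$.

| Preferences | Arms per round | Minimax regret | Range of the lower bound |
|---|---|---|---|
| Linear link | 2 | $\sqrt{KT}+(T\sqrt K)^\beta$ | $K\ge2^{S+1}$ |
| Property 1, fixed $\gamma>1$ | 2 | $K^{1-\beta}T^\beta$ | $K\ge2^{S+1}$ |
| Condorcet winner | 2 | $\min\{T,\sqrt{KT}+T\ln K/S\}$ | $S+1\le K^{1/3}/8$ |
| Condorcet winner | fixed $m\ge3$ | $K^{1-\beta}T^\beta$ | $K\ge3^{S+1}$ |

For $T=K^3$ and $S=2$, the four rates are $K^2$, $K^{15/7}$, $K^3$ and $K^{15/7}$. Without the restriction, all four are $K^2$.

The first and third rows need new algorithms. LazyDoubler waits until the left arm has become expensive, and we show that every poor replacement is followed by a large drop in the number of candidates. LoseTwice is a self-play method that penalizes a challenger only when it loses two duels in a row.

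The closest earlier count of left arms is in Yue et al. [17], whose Interleaved Filter uses $O(\ln K)$ incumbents in expectation under strong stochastic transitivity and a triangle inequality. Doubler [2] freezes the distribution of the left arm within each epoch. Batched dueling bandits [1] limit adaptivity instead, and the Condorcet algorithm there needs $K-1$ left arms in its first batch. The exponent $\beta$ and the associated time grid come from work on few switches and few batches [6, 14, 10]. Simchi-Levi and Xu [16] solve cardinal bandits with a switching budget, where merely visiting all arms takes $K-1$ switches. They also gain from data-dependent switching times. The expression $T\ln K/S$ occurs for switching-limited experts with full information and an oblivious adversary [3]. We know of no earlier minimax result for a budget on one side of a duel.

## 2 Problem Setting

The arms are $\mathcal X=\{1,\dots,K\}$, where $2\le K\le T$. Arm $i$ beats arm $j$ with probability $p_{ij}=\frac12+\Delta_{ij}$, where $\Delta_{ij}=-\Delta_{ji}$, and duels are independent. A best arm $*$ satisfies $\Delta_i:=\Delta_{*i}\ge0$ for all $i$. In round $t$, the agent plays a left arm $x_t$ and a right arm $y_t$, possibly equal, and observes the winner. Its regret is
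$$R_T=\sum_{t=1}^T\frac{\Delta_{x_t}+\Delta_{y_t}}2 .$$

The agent knows $T$ and a budget $1\le S<T$. On every history, at most $S$ rounds may have $x_t\ne x_{t-1}$. The agent has a *fixed schedule* if the rounds at which changes are allowed are fixed before play.

We consider three classes of instances.

- $\mathrm{Lin}$: the linear link $\Delta_{ij}=(\mu_i-\mu_j)/2$ with $\mu\in[0,1]^K$. Equivalently, $\Delta_{ij}=\Delta_j-\Delta_i$.
- $\mathrm P_\gamma$: instances with $\Delta_i\le\gamma(\Delta_j-\Delta_{ij})$ for all $i,j$. This is Property 1 of [8], which goes back to [2]. Exchanging $i$ and $j$ shows that $\mathrm P_1=\mathrm{Lin}$.
- $\mathrm{Cond}$: all instances with a best arm, that is, a Condorcet winner.

We write $\mathfrak R_S(\cdot)$ for the minimax expected regret over a class. Throughout,
$$\beta=\frac1{2-2^{-S}},\qquad M=S+1,\qquad L=3\ln(2T),\qquad D=(T/K)^\beta,$$
and $c>0$ denotes an absolute constant.

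Once $S\ge\log_2\log_2T$, we have $T^\beta=O(\sqrt T)$. Larger budgets therefore do not improve the rates that involve $\beta$, and factors $2^{O(S)}$ in those rates are polylogarithmic.

Some of our hard instances in $\mathrm{Cond}$ have $\Delta_i=0$ for arms $i\ne*$. Expected regret is continuous in the matrix, so the same lower bounds hold when the winner must be strict.

## 3 Algorithms for Two-Dueling Bandits

### 3.1 LazyDoubler for the Linear Link

Under the linear link, changing the left arm shifts the winning probabilities of all right arms equally. Successive elimination [9] can therefore continue across changes. Algorithm 1 combines it with a rule for when to change and a rule for choosing the replacement. The second rule adapts the idea of sampling random subsets of many sizes [12].

> **Algorithm 1: LazyDoubler**
>
> Set $\Lambda=10\sqrt{2KTL}+8L(3T\sqrt K)^\beta$, $\mathcal C=\mathcal X$ and $n=u=0$. Pick any left arm $x$. Repeat until time runs out:
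>
> 1. *Sweep.* Play $(x,i)$ once for each $i\in\mathcal C\cup\{x\}$. Add $1$ to $n$ and $|\mathcal C\cup\{x\}|$ to $u$.
> 2. For these arms, let $\hat p_i$ be the fraction of the $n$ sweeps in which $i$ won as the right arm. Let $\hat g_i=\max_{j\in\mathcal C}\hat p_j-\hat p_i$.
> 3. Remove from $\mathcal C$ every $i$ with $\hat g_i>2\sqrt{L/n}$.
> 4. If $u\hat g_x\ge\Lambda$ and fewer than $S$ selections have been made, make a *selection*. Order $\mathcal C$ uniformly at random, and play its $k$-th arm against $x$ for $\lceil u/k\rceil$ rounds. Replace $x$ by the arm that maximizes its win rate in these rounds minus $\sqrt{Lk/u}$.
>
> Selection rounds do not enter $n$, $u$ or $\hat p$.

**Theorem 1.** *On every instance in $\mathrm{Lin}$, LazyDoubler satisfies*
$$\mathbb E[R_T]=O(S\ln^2T)\cdot\Big(\sqrt{KT}+(T\sqrt K)^\beta\Big).$$

*Proof sketch.* (The full proof is in Appendix A.) Suppose that a selection at clock value $u$ returns an arm with gap $\epsilon$. Then only a fraction $\widetilde O(1/(u\epsilon^2))$ of the candidates have gap at most $\epsilon/2$. All other candidates are removed before the next selection. The factors by which $\mathcal C$ shrinks multiply to at most $K$, so the number of arms is paid for only once over the whole run. $\square$

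**Theorem 2.**

*(a) If $K\ge2^{S+1}$, then $\mathfrak R_S(\mathrm{Lin})\ge\max\{\sqrt{KT}/80,\ c^S(T\sqrt K)^\beta\}$.*

*(b) Every agent with a fixed schedule has expected regret at least $K^{1-\beta}T^\beta/80$ on some instance in $\mathrm{Lin}$.*

*Proof sketch.* (The full proof is in Appendix B.) For (a), we hide the best arm inside nested random sets of halving sizes. The agent cannot afford to keep a left arm long enough to distinguish the next level from the levels above it. With probability $2^{-O(S)}$, it therefore gains at most one level per change. Part (b) is the static-grid argument of [14, 10]. $\square$

**Remark 1.** We have $(T\sqrt K)^\beta\le\sqrt{KT}$ exactly when $T\le K^{2^S-1}$. So if $T=K^h$ with $h>1$ fixed and $K\to\infty$, the least budget that allows regret $\widetilde O(\sqrt{KT})$ is exactly $\lceil\log_2(h+1)\rceil$. With a fixed schedule, no constant budget suffices. In batched bandits, by contrast, adaptive grids do not improve the rate for a fixed number of batches [10].

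### 3.2 LoseTwice for a Condorcet Winner

Without a link function, one column of the matrix need not say anything about another. Saha and Gaillard [15] obtain regret $O(\sqrt{KT})$ when both arms are free. Repeating each action of such an algorithm for a block of rounds gives only $O(T\sqrt{K/S})$ in our setting.

Algorithm 2 draws both arms from one distribution, as in the randomized self-play of [11]. It uses the hybrid regularizer that Zimmert and Seldin [18] applied to delayed feedback. The new element is the loss. Challenger $i$ loses two duels against $x$ with probability
$$p_{xi}^2=\tfrac14+\Delta_{xi}+\Delta_{xi}^2 .$$
Counting double losses thus supplies a second-order correction of the kind used in [7], although $\Delta_{xi}$ is never observed.

> **Algorithm 2: LoseTwice**
>
> Set $n=\lceil T/(2M)\rceil$ and $f(v)=\frac94v\ln v-2\sqrt{Mv/n}$. For $s=1,\dots,M$, until time runs out:
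>
> 1. Let $w_s$ minimize $\sum_{r<s}\langle w,\hat h_r\rangle+\sum_if(w(i))$ over probability vectors $w$.
> 2. Draw the left arm $z_s\sim w_s$.
> 3. Repeat $n$ times independently: draw $y\sim w_s$ and play $(z_s,y)$ twice.
> 4. Let $N_s(i)$ count the repetitions in which $y=i$ and the right arm lost both duels. Set $\hat h_s(i)=N_s(i)/(nw_s(i))-\frac14$.

**Theorem 3.** *On every instance in $\mathrm{Cond}$, LoseTwice satisfies*
$$\mathbb E[R_T]\le20\sqrt{KT}+\frac{14\,T\ln K}{S+1}.$$

*Proof sketch.* (The full proof is in Appendix C.) By antisymmetry, the linear part of the agent's own loss has mean zero. The quadratic part cancels the variance caused by using one left arm for a whole epoch. Since $0\le\Delta_x\le\frac12$, the correction costs the best arm at most half of its advantage. $\square$

**Theorem 4.**

*(a) If $K\ge64M^2$, then $\mathfrak R_S(\mathrm{Cond})\ge\frac T{100}\min\{1,\ln(K/M^2)/M\}$.*

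*(b) If $K\ge8M$, then $\mathfrak R_S(\mathrm{Cond})\ge\frac1{30}(K/M)^{1/3}T^{2/3}$.*

*(c) If $S\ge2\lceil\sqrt{KL}\rceil+1$, then $\mathfrak R_S(\mathrm{Cond})=O(\sqrt{KL}\,T^{2/3})$.*

*Proof sketch.* (The full proof is in Appendix D.) For (a), we plant an unbeaten arm in a sparse random directed graph. Even with noiseless columns, every left arm is beaten by many arms that could still be the winner. For (b), a fraction of order $1/M$ of the challengers may be very costly, and the agent is unlikely to use a left arm that reveals this. For (c), a random seed set, as in [1], finds an arm with few clear superiors, and these can be checked one by one. $\square$

**Remark 2.** For $M\le K^{1/3}/8$, Theorems 3 and 4(a), together with the $\sqrt{KT}$ bound of Lemma 3, give
$$\mathfrak R_S(\mathrm{Cond})=\Theta\big(\min\{T,\ \sqrt{KT}+T\ln K/S\}\big).$$
Parts (a) and (c) show that regret stops being linear in $T$ at about $\sqrt K$ changes, up to a factor $\sqrt{\ln T}$.

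By (b), regret $C\sqrt{KT}$ requires $M\ge\min\{K/8,(30C)^{-3}\sqrt{T/K}\}$. By Theorem 3, $M\ge\sqrt{T/K}\ln K$ gives regret $34\sqrt{KT}$. For $T\le K^3$, the necessary and sufficient budget is therefore $\widetilde\Theta(\sqrt{T/K})$.

## 4 GridDoubler for Multi-Dueling Bandits

In the multi-dueling model of [8], the agent plays a set $\mathcal A_t$ of at most $m$ arms. It observes an independent duel for every pair in the set and pays the average gap. We require $\mathcal A_t$ to contain an incumbent $x_t$ that changes at most $S$ times, and we write $\mathfrak R_S^{(m)}$ for the minimax regret.

Algorithm 3 is Doubler [2] with one draw of the left arm per epoch, run on the grid of [14, 10].

> **Algorithm 3: GridDoubler**
>
> Start with any incumbent. For $s=0,\dots,S$, until time runs out:
>
> 1. Keep the incumbent for $\lceil KD^{2-2^{-s}}\rceil$ rounds, and fill the free positions with a fresh copy of a base algorithm.
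> 2. Draw the next incumbent uniformly from the multiset of arms played in the free positions during this epoch.

**Theorem 5.** *For $m\ge3$, we have $\mathfrak R^{(m)}_S(\mathrm{Cond})=O(SK^{1-\beta}T^\beta)$. If $K\ge3^{S+1}$, then also*
$$\mathfrak R^{(m)}_S(\mathrm{Cond})\ge c^Sm^{-2}K^{1-\beta}T^\beta .$$

*Proof sketch.* (The full proof is in Appendix E.) For the upper bound, two free arms run an unrestricted dueling algorithm. For the lower bound, we build a sequence of instances. Each adds a new winner with a smaller margin and turns the previous winner into a decoy. The agent must spend a change on each decoy before it can detect the next winner. $\square$

**Remark 3.** For fixed $S$ and large $K$, a third arm reduces the Condorcet regret from $\Theta(T)$ to $\Theta(K^{1-\beta}T^\beta)$. It reduces the budget needed for regret $\widetilde O(\sqrt{KT})$ to $O(\ln\ln T)$. Any larger fixed $m$ changes only the constant.

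## 5 Extension of the Link Function

Property 1 lets the reductions in [2, 8] go beyond the linear link without changing their dependence on $K$ and $T$. The analogous extension of Theorem 1 is false.

**Theorem 6.** *For $\gamma\ge1$, we have $\mathfrak R_S(\mathrm P_\gamma)=O(\gamma SK^{1-\beta}T^\beta)$, attained with a fixed schedule. If $K\ge2^{S+1}$, then*
$$\mathfrak R_S(\mathrm P_\gamma)\ge c^S\sqrt{1-1/\gamma}\;K^{1-\beta}T^\beta .$$

*Proof sketch.* (The full proof is in Appendix F.) The upper bound uses GridDoubler. For the lower bound, we modify the levels of Theorem 2 so that all suboptimal arms above the left arm's level beat it by the same margin. Every change then faces a new search among $2^{-O(S)}K$ arms. $\square$

**Remark 4.** For fixed $S\ge2$ and long horizons, the exponent of $K$ jumps from $\beta/2$ at $\gamma=1$ to $1-\beta$ at every fixed $\gamma>1$. Choosing the change times adaptively gives a polynomial gain at $\gamma=1$ and no polynomial gain at $\gamma>1$.

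## 6 Conclusion

We determined the cost of a rarely changed left arm in four settings that have the same unrestricted regret. For polynomial horizons, near-optimal regret takes a constant number of changes under the linear link. It takes a polynomial number with only a Condorcet winner, and at most a doubly logarithmic number once a third arm is allowed.

We have not determined the full Condorcet trade-off for $S$ near or above $\sqrt K$. The polylogarithmic factors in the other three rates, and those rates for $K$ below the stated ranges, also remain open.

## A Proof of Theorem 1

Extend the run to the end of the first sweep with $u\ge T$. This can only increase the regret. After every sweep, $K\le u\le\min\{Kn,2T\}$. With $c_n=\sqrt{L/n}$, this gives
$$uc_n\le\sqrt{2KTL}\le\Lambda/10.\tag{1}$$

Every arm of $\mathcal C\cup\{x\}$ has taken part in all sweeps so far. Let $b_n$ be $\frac12$ plus the average gap of the left arm over the first $n$ sweeps. Let $\mathcal E$ be the event that the following three statements hold.

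- After each sweep $n$, every participating arm has $|\hat p_i-(b_n-\Delta_i)|\le c_n$.
- In each selection, the win rate at every position $k$ is within $\sqrt{Lk/u}$ of its mean.
- In each selection and for each $g\le|\mathcal C|$, one of the $g$ best arms of $\mathcal C$ has position at most $\lceil L|\mathcal C|/g\rceil$. Ties are broken by index.

Each statement consists of at most $T^2$ conditions. A condition of the first two kinds fails with probability at most $2e^{-2L}$, by the Azuma–Hoeffding inequality. A condition of the third kind fails with probability at most $(1-g/|\mathcal C|)^{L|\mathcal C|/g}\le e^{-L}$. Thus $\Pr(\mathcal E^c)\le1/T$, and we work on $\mathcal E$.

By induction, $*$ is never removed, and after sweep $n$,
$$|\hat g_i-\Delta_i|\le2c_n\ \text{ for participating arms},\qquad\Delta_i\le4c_n\ \text{ for arms remaining in }\mathcal C.\tag{2}$$
Call the inequality $u\hat g_x\ge\Lambda$ *the test*. By (1) and (2), whenever the test holds,
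$$u\Delta_x\ge0.8\Lambda\qquad\text{and}\qquad\Delta_i\le\Delta_x/2\ \text{ for all }i\in\mathcal C.\tag{3}$$

**Lemma 1.** *Suppose a selection at clock value $u$ returns $z$, and exactly $g$ arms of $\mathcal C$ have gap at most $\Delta_z/2$. Then $\Delta_z^2\le32L^2|\mathcal C|/(gu)$.*

*Proof.* We have $g\ge1$ because $*\in\mathcal C$. One of these $g$ arms has position $k\le2L|\mathcal C|/g$. Since $z$ has the largest lower confidence bound, $\Delta_z\le\Delta_z/2+2\sqrt{Lk/u}$. Rearranging gives the claim. $\square$

**Lemma 2.** *The test never holds after the $S$-th selection.*

*Proof.* Suppose it does. Let $u_s$ and $\mathcal C_s$ be the clock and the candidate set the $s$-th time the test holds, for $s\le S+1$. For $s\le S$, let $z_s$ be the arm then selected, and put $k_s=|\mathcal C_s|/|\mathcal C_{s+1}|\ge1$.

By (3), all arms of $\mathcal C_{s+1}$ have gap at most $\Delta_{z_s}/2$. Lemma 1 therefore gives $\Delta_{z_s}^2\le32L^2k_s/u_s$. With $\rho=\Lambda/(8L)$, (3) yields
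$$u_1\ge\rho,\qquad u_{s+1}\ge0.8\Lambda/\Delta_{z_s}\ge\rho\sqrt{u_s/k_s}.$$
Since $\prod_sk_s\le K$,
$$u_{S+1}\ge\rho^{2-2^{-S}}\prod_{s=1}^Sk_s^{-2^{-(S+1-s)}}\ge\rho^{1/\beta}/\sqrt K\ge3T.$$
This contradicts $u\le2T$. $\square$

*Proof of Theorem 1.* Divide the run into at most $S+1$ epochs, each ending with a selection or with the end of the run. Consider an epoch with left arm $x$ whose last sweep ends at clock value $u'$. We claim that $u'\Delta_x\le2\Lambda$.

If this sweep is the first of the run, then $u'=K\le\Lambda$. Otherwise, let $u''\ge u'-K$ be the clock after the preceding sweep. There are two cases.

- That sweep lies in the same epoch. Then the test failed there (by Lemma 2, if the budget was exhausted), so $u''\Delta_x\le1.2\Lambda$.
- That sweep lies in the previous epoch. Then $x$ survived it, so $u''\Delta_x\le0.4\Lambda$.

The claim follows in both cases.

A closing selection lasts at most $u'(1+\ln K)+K\le Lu'$ rounds, and its right arms have gap at most $\Delta_x/2$. Hence the left arms, the self-duels and the selection of one epoch cost $O(L\Lambda)$ in total.

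It remains to count right arms from $\mathcal C$ in sweeps. If the $v$-th sweep round lies in sweep $n\ge2$, then $v\le2K(n-1)$. Its right arm then has gap at most $4c_{n-1}\le4\sqrt{2KL/v}$. The last bound is trivial in the first sweep. Summing over $v\le2T$ gives $O(\Lambda)$.

Thus $\mathbb E[R_T]=O(SL\Lambda)$. $\square$

## B Proof of Theorem 2

When the prior on instances is fixed in advance, we may assume that the agent is deterministic. We use Pinsker's inequality, the chain rule for relative entropy, and
$$\mathrm{kl}(q,p)\le\frac{(q-p)^2}{p(1-p)}\le6(q-p)^2\qquad\text{for }p\in[\tfrac14,\tfrac34].\tag{4}$$

In the *needle instance* $(i,\epsilon)$, arm $i$ has margin $\epsilon$ over every other arm, and all other pairs are tied. It belongs to $\mathrm{Lin}$. The next lemma is the standard argument of [5].

**Lemma 3.** *If the left arms of rounds $1,\dots,t'$ are determined by the first $t$ outcomes and the agent's randomness, then some needle instance has expected regret at least $\frac{t'}{80}\sqrt{K/\max\{t,K\}}$. In particular, $\mathfrak R_S(\mathrm{Lin})\ge\sqrt{KT}/80$.*

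*Proof.* Take $i$ uniform and $\epsilon=\frac1{10}\sqrt{K/\max\{t,K\}}$. Compare the first $t$ rounds with those of the all-ties instance. Each round involves at most two arms, so the average relative entropy is at most $12\epsilon^2t/K$. Each left arm in question therefore equals $i$ with probability at most $1/K+\sqrt{6\epsilon^2t/K}\le3/4$. Each such round costs at least $\epsilon/8$ in expectation. $\square$

**Layered instances.** Let $K\ge2^{S+1}$. Put $n_s=\lfloor K/2^s\rfloor$ for $s\le S$ and $n_{S+1}=1$, so that $n_{s+1}\le n_s/2$. Draw levels $\ell:\mathcal X\to\{0,\dots,S+1\}$ uniformly, subject to exactly $n_s$ arms having level at least $s$.

The arm of level $S+1$ is $*$. An arm of level $s$ has gap $\epsilon_s$, where
$$\tfrac14=\epsilon_0\ge\dots\ge\epsilon_S>\epsilon_{S+1}=0.$$
The matrix is a function of $\ell$, with all probabilities in $[\frac14,\frac34]$. In this appendix and in Appendix F, we put $\Lambda=T\epsilon_S$.

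*Epoch* $s$ consists of the rounds after exactly $s$ changes, and $z_s$ is its left arm. Round $t$ is *live* if

- $\ell(z_s)\le s$ for every epoch $s$ begun by round $t$, and
- $\sum_{v\le t}\Delta_{x_v}\le\Lambda$.

The live rounds form an initial segment. Let $p_t$ be the probability that the right arm wins round $t$, and let $P$ be the joint law of $\ell$ and the outcomes.

A *masked law* $Q$ has the same prior but uses winning probabilities $q_t$, subject to two rules. In a live round of epoch $s$, $q_t$ is a function of $s$, $x_t$, $y_t$ and the truncated levels $\min(\ell,s+1)$. In every other round, $q_t=p_t$.

**Lemma 4.** *If some masked law satisfies $\mathbb E_Q\sum_t(q_t-p_t)^2\le4^{-S}/48$, then $\mathbb E_P[R_T]\ge2^{-S-3}\Lambda$.*

*Proof.* Generate the outcomes under $Q$ from independent uniform variables. Let $\mathcal G_s$ be generated by all these variables and by $\min(\ell,s)$. By induction on the rounds, $\mathcal G_s$ determines the live rounds of epochs $0,\dots,s-1$, together with their arms and outcomes.

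Let $B_s$ be the event that epoch $s$ begins, all earlier rounds are live, and $\ell(z_s)>s$. The first two conditions, and the arm $z_s$ when they hold, are determined by $\mathcal G_s$. Hence $B_s\in\mathcal G_{s+1}$ and
$$Q(B_s\mid\mathcal G_s)\le n_{s+1}/n_s\le\tfrac12 .$$
So with $Q$-probability at least $2^{-S-1}$, none of $B_0,\dots,B_S$ occurs.

In that case, either all $T$ rounds are live, or the first round that is not live violates the second condition of liveness. Both alternatives imply $\sum_t\Delta_{x_t}\ge\Lambda$.

By (4), $\mathrm{KL}(Q\|P)\le4^{-S}/8$, so the total variation distance is at most $2^{-S-2}$. Thus $P(R_T\ge\Lambda/2)\ge2^{-S-2}$. $\square$

**Lemma 5.** *Let $\delta=4^{-S}/(48S)$ and $1\le\kappa_1,\dots,\kappa_S\le K$. The equations*
$$\epsilon_0=\tfrac14,\qquad\epsilon_s^2=\delta\kappa_s\epsilon_{s-1}/\Lambda\quad(1\le s\le S),\qquad\Lambda=T\epsilon_S$$
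*have a positive solution with $\Lambda^{1/\beta}\ge\delta T\prod_s\kappa_s^{2^{-(S+1-s)}}$. If $\Lambda^2\ge KT/\theta$ for some $\theta\in(0,1]$, then $\epsilon_s\le\theta\epsilon_{s-1}$ for all $s$.*

*Proof.* Unrolling the recursion turns the last equation into
$$\Lambda^{2-2^{-S}}=T\,4^{-2^{-S}}\delta^{1-2^{-S}}\prod_s\kappa_s^{2^{-(S+1-s)}}.$$
Since $\delta\le\frac14$, this gives the first claim.

If $\epsilon_s\ge\epsilon_S$, then $\epsilon_s/\epsilon_{s-1}=\delta\kappa_s/(\Lambda\epsilon_s)\le KT/\Lambda^2\le\theta$. Backward induction from $s=S$ gives the second claim. $\square$

*Proof of Theorem 2(a).* Apply Lemma 5 with $\kappa_S=n_S$ and all other $\kappa_s=1$. As $n_S\ge K/2^{S+1}$, we get $\Lambda\ge2^{-O(S)}(T\sqrt K)^\beta$. If $\Lambda^2<KT$, Lemma 3 suffices. Otherwise the gaps are nonincreasing, and we use the linear instance $\mu_i=1-2\epsilon_{\ell(i)}$.

In a live round of epoch $s$, let
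$$q_t=\tfrac12+\epsilon_{\ell(x_t)}-\epsilon_{\min\{\ell(y_t),s+1\}}.$$
This defines a masked law. Epoch $s$ has at most $\Lambda/\epsilon_s$ live rounds, and in each of them $|q_t-p_t|\le\epsilon_{s+1}$.

In epoch $S$ there is no discrepancy. In epoch $S-1$ there is a discrepancy only if $y_t=*$. The live rounds of that epoch are determined by $\mathcal G_S$, and given $\mathcal G_S$, the arm $*$ is uniform among $n_S$ arms. Therefore
$$\mathbb E_Q\sum_t(q_t-p_t)^2\le\sum_{s=1}^S\frac{\Lambda\epsilon_s^2}{\kappa_s\epsilon_{s-1}}=S\delta=4^{-S}/48.$$
Lemma 4 completes the proof. $\square$

*Proof of Theorem 2(b).* Let the left arm be constant on each interval $(t_s,t_{s+1}]$, where $0=t_0\le\dots\le t_{S+1}=T$. Put $v_s=\max\{t_s/K,1\}$ and $d=\max_sv_{s+1}/\sqrt{v_s}$. Induction gives $T/K\le d^{2-2^{-S}}$, so $d\ge D$.

If $d>1$, the maximizing $s$ has $t_{s+1}=Kv_{s+1}$. Lemma 3 with $(t,t')=(t_s,t_{s+1})$ then gives regret at least $Kd/80\ge KD/80$. If $d=1$, then $T=K$, and the $\sqrt{KT}$ bound applies. $\square$

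## C Proof of Theorem 3

Let $B_f(v',v)=f(v')-f(v)-f'(v)(v'-v)$. We have
$$f''(v)=\frac9{4v}+\frac12\sqrt{\frac Mn}\,v^{-3/2},\qquad\frac1{f''(v)}\le\min\Big\{\frac{4v}9,\ 2\sqrt{\frac nM}\,v^{3/2}\Big\}.\tag{5}$$
All coordinates of $w_s$ are positive because $f'(0+)=-\infty$.

**Lemma 6.** *For $v,v'>0$ and $h\ge-\frac14$, we have $(v-v')h-B_f(v',v)\le h^2/f''(v)$.*

*Proof.* The left side is concave in $v'$ and is maximized where $f'(v')=f'(v)-h$. If this maximizer exceeds $v$, then $\frac94\ln(v'/v)\le f'(v')-f'(v)\le\frac14$. So in all cases $v'\le e^{1/9}v$.

Between $v$ and $v'$ we therefore have $f''\ge e^{-1/6}f''(v)\ge f''(v)/2$. The maximum is at most
$$(v-v')h-\tfrac14f''(v)(v-v')^2\le h^2/f''(v).\qquad\square$$

*Proof of Theorem 3.* Run all $M$ epochs to completion, which can only increase the regret. Let $F(w)=\sum_if(w(i))$, and let $e_*$ be the point mass at $*$. The standard inequality for follow-the-regularized-leader [13, Theorem 28.5] states that
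$$\sum_s\langle w_s-e_*,\hat h_s\rangle\le F(e_*)-F(w_1)+\sum_s\Big(\langle w_s-w_{s+1},\hat h_s\rangle-\sum_iB_f(w_{s+1}(i),w_s(i))\Big).$$
Bounding the range of $F$ and applying Lemma 6, we get
$$\sum_s\langle w_s-e_*,\hat h_s\rangle\le\frac94\ln K+2\sqrt{\frac{KM}n}+\sum_{s,i}\frac{\hat h_s(i)^2}{f''(w_s(i))}.\tag{6}$$

Condition on the past and on $z_s=z$. The variable $N_s(i)$ is binomial with parameters $n$ and $w_s(i)p_{zi}^2$. So $\hat h_s(i)$ has mean $\Delta_{zi}+\Delta_{zi}^2$ and variance at most $1/(nw_s(i))$. Its squared mean is at most $\frac94\Delta_{zi}^2$.

Put $V_s=\sum_{z,i}w_s(z)w_s(i)\Delta_{zi}^2$. Apply the first bound on $1/f''$ in (5) to the squared mean, and the second to the variance. Since $\sum_i\sqrt{w_s(i)}\le\sqrt K$,
$$\mathbb E\sum_i\frac{\hat h_s(i)^2}{f''(w_s(i))}\le\mathbb E[V_s]+2\sqrt{\frac K{nM}}.$$

On the other side of (6), antisymmetry gives $\sum_{z,i}w_s(z)w_s(i)\Delta_{zi}=0$. Hence
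$$\mathbb E\langle w_s-e_*,\hat h_s\rangle=\mathbb E[V_s]+\mathbb E[\Delta_{z_s}-\Delta_{z_s}^2]\ge\mathbb E[V_s]+\tfrac12\mathbb E[\Delta_{z_s}].$$
The terms $\mathbb E[V_s]$ cancel, and we obtain
$$\sum_s\mathbb E[\Delta_{z_s}]\le\tfrac92\ln K+8\sqrt{KM/n}.$$

Each epoch has $2n$ rounds, and both arms have law $w_s$. Thus $\mathbb E[R_T]\le9n\ln K+16\sqrt{KMn}$. Finally, $M\le T$ gives $n\le3T/(2M)$, which yields the stated constants. $\square$

## D Proof of Theorem 4

*Part (a).* Let $h=K/M^2\ge64$ and $\rho=\min\{\frac12,\frac{\ln h}{4M}\}$. Then $\rho M\ge1$ and $(1-\rho)^{M-1}\ge e^{-2\rho M}\ge h^{-1/2}$. Consequently
$$\nu:=K\rho(1-\rho)^{M-1}\ge M\sqrt h\ge8M.$$

Under a law $Q$, let the entries $2\Delta_{ij}$ for $i<j$ be independent. Each equals $1$, $-1$ or $0$ with probabilities $\rho$, $\rho$ and $1-2\rho$. Say that $i$ *defeats* $j$ if $\Delta_{ij}=\frac12$. Let $P_i$ be $Q$ conditioned on no arm defeating $i$. Our prior $P$ draws $*$ uniformly and then draws the matrix from $P_*$.

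Whenever the agent uses a new left arm, reveal the entire column of that arm. After round $T$, reveal further columns in index order until exactly $M$ are known. Call their arms $Z=\{z_1,\dots,z_M\}$, in order of revelation. Fix the uniform variables that generate duel outcomes from the columns. All actions are then functions of the revealed transcript.

For a transcript with $i\notin Z$, exactly $M$ revealed pairs involve $i$. Its likelihood ratio $P_i/Q$ equals $(1-\rho)^{-M}$ if no arm of $Z$ defeats $i$, and zero otherwise. Let $N_k$ count the arms outside $Z$ that defeat $z_k$ and are defeated by no arm of $Z$. Since $x_t\in Z$, for every $t$,
$$P(*\text{ defeats }x_t)\ge\frac{\mathbb E_Q[\min_kN_k]}{K(1-\rho)^M}.\tag{7}$$

To handle adaptivity, generate $Q$ from a $K\times M$ array $(\xi_{ik})$ of independent variables with the three-point law above. When column $z_k$ is revealed, set $2\Delta_{iz_k}=\xi_{ik}$ for all $i\notin\{z_1,\dots,z_k\}$. These are exactly the pairs in that column that have not been revealed before.

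Let $N_k'$ count the rows of the array that have a $1$ in column $k$ and no $-1$. Then $N_k\ge N'_k-M$, and $N_k'$ is binomial with mean $\nu$. Chebyshev's inequality gives $Q(N_k'<\nu/2)\le4/\nu\le1/(2M)$. So with probability at least $\frac12$, all $N_k$ are at least $3\nu/8$.

The right side of (7) is therefore at least $3\rho/16$. A round in which $*$ defeats $x_t$ costs at least $\frac14$. Hence $\mathbb E[R_T]\ge3\rho T/64$, which implies (a).

*Part (b).* Fix a possibly randomized agent. Call round $t$ *fresh* if $y_t\notin\{x_1,\dots,x_t\}$. Let $N$ be the expected number of fresh rounds on the all-ties instance. We prove two lower bounds in terms of $N$.

First, let $b=\lfloor K/(4M)\rfloor\ge K/(8M)$. Draw a uniform set $V$ of $b$ arms and a uniform arm $*\notin V$. Let $*$ defeat every arm in $V$, and tie all other pairs. The run can be coupled with the all-ties run until a left arm lies in $V\cup\{*\}$.

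In a fresh round of the all-ties run, $y_t\in V$ with probability $b/K$. Given this, some left arm so far lies in $V\cup\{*\}$ with probability at most $Mb/(K-1)\le\frac12$. The expected regret is thus at least
$$N\cdot\frac bK\cdot\frac12\cdot\frac14\ge\frac N{64M}.$$

Second, take the needle instance $(i,\epsilon)$ with $i$ uniform and $\epsilon=\frac14\sqrt{K/\max\{N,K\}}$. Stop the history when $i$ is first chosen as the left arm, before that outcome is seen. Until then, only fresh rounds with $y_t=i$ differ from the all-ties instance.

By (4) and Pinsker's inequality, $i$ ever becomes the left arm with probability at most $M/K+\sqrt{3\epsilon^2N/K}\le\frac35$. The expected regret is thus at least $\frac T{20}\sqrt{K/\max\{N,K\}}$.

If $N\le K$, the second bound proves (b), because $K\le T$. Otherwise, the larger of the two bounds is at least
$$\Big(\frac N{64M}\Big)^{1/3}\Big(\frac T{20}\sqrt{\frac KN}\Big)^{2/3}\ge\frac1{30}\Big(\frac{KT^2}M\Big)^{1/3}.$$

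*Part (c).* Let $q=\lceil\sqrt{KL}\rceil$, $n=\lceil L^{1/3}(T/(qK))^{2/3}\rceil$ and $\eta=\sqrt{L/n}$. To *inspect* $z$, make it the left arm and play every arm against it $n$ times. This yields estimates $\hat\Delta_{iz}$. Proceed as follows until time runs out.

1. Inspect $q$ independent uniform arms. Discard every $i$ with $\hat\Delta_{iz}<-\eta$ for an inspected $z$.
2. Inspect any surviving arm $a$, and let $Y=\{j:\hat\Delta_{ja}>3\eta\}$.
3. Inspect all arms of $Y$. If some $j\in Y$ has $\max_i\hat\Delta_{ij}\le\eta$, play $(j,j)$ from then on. Otherwise play $(a,a)$.

If there is no survivor, or if $|Y|>q$, keep the current left arm until the end. The procedure makes at most $2q+1$ changes.

With probability at least $1-1/T$, two things hold. All estimates are within $\eta$ of their means. Also, for each $i$, the sample in Step 1 meets $\{j:\Delta_{ji}>2\eta\}$ whenever that set has more than $q$ elements, since a miss has probability at most $e^{-q^2/K}\le e^{-L}$.

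On this event, $*$ survives and $|Y|\le q$. An arm that passes the check in Step 3 has gap at most $2\eta$. If no arm passes, then $*\notin Y$, so $\Delta_a\le4\eta$. The expected regret is therefore
$$O(\min\{T,qKn\}+\eta T)=O\big((qKL)^{1/3}T^{2/3}\big)=O(\sqrt{KL}\,T^{2/3}).\qquad\square$$

## E Proof of Theorem 5

**Lemma 7.** *Suppose that for every incumbent and every epoch length $\tau\ge K$, the arms in the free positions have expected total gap at most $G\sqrt{K\tau}$, where $G\ge1$. Then GridDoubler has expected regret $O(GSKD)$.*

*Proof.* The epoch lengths satisfy $KD^{2-2^{-s}}\le\tau_s\le2KD^{2-2^{-s}}$, and $\tau_S=T$. The regret of a round is at most the sum of the gaps of its arms.

The free positions cost $O(GKD)$ per epoch, and the first incumbent costs at most $KD$. The incumbent of epoch $s+1$ has expected gap at most $G\sqrt{K/\tau_s}$. It therefore costs at most $\tau_{s+1}G\sqrt{K/\tau_s}\le2GKD$. $\square$

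*Upper bound.* In an epoch of length $\tau$, run LoseTwice with horizon $\tau$ and budget $\tau-1$ on two free positions. Simulate self-duels by fair coins. By Theorem 3, Lemma 7 applies with $G=68$. Finally, $KD=K^{1-\beta}T^\beta$.

*Lower bound.* Put $n_s=\lfloor K/3^s\rfloor$ for $0\le s\le S+1$, and draw levels $\ell$ as in Appendix B with these sizes. For $s\le S$,
$$n_s-1\ge2n_{s+1},\qquad n_s-1\ge K/(2\cdot3^s).$$
For $0\le s\le S$, let $d_s$ be a uniform arm of level $s+1$. Define
$$\eta=\frac{4^{-S}}{24m},\qquad\epsilon_s=\eta D^{-1+2^{-s}},\qquad t_0=0,\qquad t_{s+1}=t_s+\Big\lfloor\frac{KD^{2-2^{-s}}}M\Big\rfloor.$$
Then
$$t_{S+1}\le T,\qquad t_s\epsilon_s^2\le K\eta^2,\qquad(t_{s+1}-t_s)\epsilon_s\ge\eta KD/(2M).$$

In instance $I_s$, each $d_r$ with $r\le s$ has margin $\epsilon_r$ over all arms of level at most $r$. All other pairs are tied, and the best arm is $d_s$. Let $I_{-1}$ be the all-ties instance. Write $P_s$ for the joint law of the levels, the arms $d_0,\dots,d_S$ and the play on $I_s$.

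Under $P_{s-1}$, the play depends on the random construction only through $\min(\ell,s)$ and $d_0,\dots,d_{s-1}$. Given these and the play, any specified arm has level above $s$ with probability at most $\frac12$. It equals $d_s$ with probability at most $1/(n_s-1)$.

The instances $I_{s-1}$ and $I_s$ differ only in duels that involve $d_s$. On the construction and the first $t_s$ rounds, (4) therefore gives
$$\mathrm{KL}(P_{s-1}\|P_s)\le\frac{6m^2t_s\epsilon_s^2}{n_s-1}\le12\cdot3^Sm^2\eta^2.$$
The total variation distance is thus at most $\delta:=2^{-S-3}$.

Let $E_s$ be the event that the first $t_s$ rounds contain at least $s$ changes, and put $e_s=P_{s-1}(E_s)$. Then $e_0=1$ and $e_{S+1}=0$. Since $x_{t_s+1}$ is determined by the first $t_s$ rounds,
$$P_s\big(E_s\cap\{\ell(x_{t_s+1})\le s\}\big)\ge e_s/2-\delta.$$

On this event, either $E_{s+1}$ occurs, or one incumbent of level at most $s$ is kept throughout $(t_s,t_{s+1}]$. Let $f_s$ be the $P_s$-probability of the second alternative. Then $e_{s+1}\ge e_s/2-\delta-f_s$. Iterating gives
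$$0\ge2^{-S-1}-2(\delta+\max_sf_s).$$
Hence some $s$ has $f_s\ge2^{-S-3}$. On $I_s$, such an incumbent contributes at least $\epsilon_s/m$ per round. The expected regret is at least
$$2^{-S-3}\frac{\eta KD}{2Mm}\ge c^Sm^{-2}KD.\qquad\square$$

## F Proof of Theorem 6

*Upper bound.* Run GridDoubler with MOSS in the single free position. For $K$ arms with rewards in $[0,1]$, MOSS has expected regret at most $49\sqrt{K\tau}$ over $\tau$ rounds [4]. Against a left arm $x$, the reward gap of arm $i$ is $\Delta_x-\Delta_{ix}\ge\Delta_i/\gamma$. So Lemma 7 applies with $G=49\gamma$.

*Lower bound.* Assume $\gamma>1$, and let $\theta=1-1/\gamma$. Use the levels of Appendix B, and apply Lemma 5 with every $\kappa_s=n_S$. Since $(1-2^{-S})\beta=1-\beta$,
$$\Lambda\ge2^{-O(S)}K^{1-\beta}T^\beta.$$
If $\Lambda^2<KT/\theta$, Lemma 3 gives regret at least $\sqrt\theta\Lambda/80$, which suffices. Otherwise, $\epsilon_{s+1}\le\theta\epsilon_s$ for all $s$.

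Define the matrix as follows. Arms of equal level are tied, $\Delta_{*j}=\epsilon_{\ell(j)}$, and
$$\Delta_{ij}=\epsilon_r-\epsilon_{r+1}\qquad\text{whenever }r=\ell(j)<\ell(i)\le S.$$
Property 1 is immediate if $i$ or $j$ is $*$, or if their levels agree. Two cases remain.

- If $\ell(i)>\ell(j)=r$, then $\Delta_j-\Delta_{ij}=\epsilon_{r+1}\ge\Delta_i$.
- If $r=\ell(i)<\ell(j)$, then $\Delta_j-\Delta_{ij}\ge\epsilon_r-\epsilon_{r+1}\ge\Delta_i/\gamma$.

So the instance belongs to $\mathrm P_\gamma$.

In live rounds of epochs $s<S$, define $q_t$ by treating $*$ as an ordinary arm of level $S$. In all other rounds, let $q_t=p_t$. In a live round of epoch $s<S$, the left arm has some level $r\le s$, and $q_t$ depends only on $r$ and $\min\{\ell(y_t),r+1\}$. Hence this is a masked law.

A discrepancy occurs only if $y_t=*$, and it then equals $\epsilon_{r+1}$. At most $\Lambda/\epsilon_r$ live rounds have a left arm of level $r$. The live rounds of epochs below $S$ are determined by $\mathcal G_S$, given which $*$ is uniform among $n_S$ arms. Therefore
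$$\mathbb E_Q\sum_t(q_t-p_t)^2\le\sum_{r=0}^{S-1}\frac{\Lambda\epsilon_{r+1}^2}{n_S\epsilon_r}=4^{-S}/48.$$
Lemma 4 gives expected regret at least $2^{-S-3}\Lambda$. $\square$
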